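\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\id}{id}

\title{Convexity of reachable sets of nonlinear control systems:
a classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine all analytic control systems $\dot x=f(x)+u\,g(x)$ with one
input and $n\ge4$ states, subject to Kalman's rank condition, whose short-time
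reachable sets are convex for every small ball of inputs in $L^\infty$. There
are exactly two families, both given by explicit normal forms. The first
consists of the projective images of bilinear systems with an input matrix of
rank one, and it includes the linear systems. The second consists of the
images of certain linear systems, such as the chain of integrators, under a
matrix exponential. If the initial state ranges over a ball, only the first
family remains. A system with additive input then has convex reachable sets if
and only if its drift is of Riccati type. In dimension two, convexity always
holds. In dimension three, we give a necessary and sufficient condition and an
example outside both families. As an application, we show that no change of
coordinates makes all small reachable sets of a pendulum on a cart convex.
\end{abstract}

\section{Introduction}\label{s:intro}

The states that a linear system can reach at a given time, under pointwise
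bounds on its input, form a convex set. Many methods of reachability analysis
and optimal control depend on this fact. It turns each solution of the adjoint
equation into a supporting half-space, and it makes the maximum principle a
sufficient condition. One would therefore like to know which nonlinear systems
\begin{equation}\label{e:sys}
\dot x=f(x)+u(t)\,g(x),\qquad x\in\R^n,\quad u(t)\in\R,
\end{equation}
behave in the same way, at least for short times and for inputs that stay
within a small tolerance of a nominal one.

In the absence of inputs the answer is known. Rei\ss ig \cite{Reissig07} has
given a necessary and sufficient condition for the image of a ball of initial
states under a flow to be convex, and that condition is met by all
sufficiently small balls. Weber and Reissig \cite{WeberReissig14} have
obtained corresponding results on strong convexity.

For systems with inputs, several sufficient conditions are available. Those of
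Pli\'s \cite{Plis75} and {\L}ojasiewicz \cite{Lojasiewicz79} require strongly
convex sets of velocities, and hence as many inputs as states. The description
of convex hulls of reachable sets by Lew, Bonalli and Pavone \cite{Lew23}
rests on a similar hypothesis. Polyak \cite{Polyak04} allows fewer inputs but
bounds them in $L^2$; see also Osipov \cite{Osipov23}. The underlying
principle, that smooth submersions map small balls to convex sets
\cite{Polyak01}, extends to spaces with a quadratic modulus of convexity
\cite{Banakh12,Uderzo13}. It fails for other norms \cite{Reissig07}, and it
says nothing about $L^\infty$. For a pointwise bounded scalar input, Brockett
\cite{Brockett75} has proved convexity for bilinear systems whose input matrix
has rank one, under a sign condition. Colombo and Nguyen
\cite{ColomboNguyen13} have proved it for a class of planar systems. We are
not aware of an earlier converse to any of these results for underactuated
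systems.

In this paper, we find all analytic systems \eqref{e:sys} of dimension
$n\ge4$ that satisfy Kalman's rank condition and map small balls of
$L^\infty$ to convex sets (Theorem~\ref{th:main}). Convexity has exactly two
sources. One is Brockett's mechanism, combined with a projective map. The
other is the exponential representation of analytic functions that is familiar
from Markov's moment problem \cite{KreinNudelman77}. It produces, in every
dimension, nonlinear systems with convex reachable sets that are not of the
first kind. We also solve the problem for balls of initial states, which is
the setting of \cite{Reissig07} with an input added
(Theorem~\ref{th:balls}). Without input, every smooth drift keeps small balls
convex. With an input, however small its bound, only the drifts
$f(x)=a+Bx+\ell(x)x$, with $\ell$ a linear form, can do so.

Section~\ref{s:prelim} contains notation and two lemmas from linear algebra.
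The two families are introduced in section~\ref{s:families}, and necessary
conditions for convexity are derived in section~\ref{s:necessary}. In
section~\ref{s:main} we prove the classification and treat dimensions two and
three. Section~\ref{s:application} is devoted to examples, among them the
pendulum.

\section{Preliminaries}\label{s:prelim}

Primes denote derivatives with respect to the state, and dots derivatives with
respect to time. We write $\ad_fg=[f,g]=g'f-f'g$, and
$P_*h=(P'h)\circ P^{-1}$ for the image of a vector field $h$ under a
diffeomorphism $P$. Balls are closed, and balls in $\R^n$ are Euclidean. The
letter $C$ stands for constants that may change from line to line.

Throughout, $n\ge2$, the vector fields $f$ and $g$ are real analytic near a
point $\bar x\in\R^n$, and
\begin{equation}\label{e:rank}
g,\ \ad_fg,\ \dots,\ \ad_f^{n-1}g\quad\text{are linearly independent at }\bar x.
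\end{equation}
For $\Omega\subseteq\R^n$ and $\cU\subseteq L^\infty[0,T]$, the reachable set
$\cR(T,\Omega,\cU)$ consists of the values $x(T)$ of the solutions of
\eqref{e:sys} with $x(0)\in\Omega$ and $u\in\cU$. We call the data
$(T,\Omega,\cU)$ \emph{$\varepsilon$-small} if $0<T\le\varepsilon$,
$|x-\bar x|\le\varepsilon$ on $\Omega$, and $\|u\|_\infty\le\varepsilon$ on
$\cU$. For small data the reachable set is compact whenever $\Omega$ is
compact and $\cU$ is a ball, since \eqref{e:sys} is affine in $u$.

\begin{definition}
System \eqref{e:sys} has the \emph{convexity property} at $\bar x$ if there is
$\varepsilon>0$ such that $\cR(T,\{x\},\cU)$ is convex for all
$\varepsilon$-small data in which $\cU$ is a ball of $L^\infty[0,T]$.
\end{definition}

It is convenient to count time backwards from $T$. Given an input $u$, let
$P_t$ take the state at time $T-t$ to the state at time $T$, and set
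$g^u_t=P_{t*}g$. Then
\[
\dot g^u_t=-P_{t*}[f,g],\qquad
\ddot g^u_t=P_{t*}\bigl[f+u(T-t)g,[f,g]\bigr].
\]
So the curve $t\mapsto g^u_t(y)$ lies in $W^{2,\infty}$ and depends
continuously, in that space, on $u\in L^\infty$. If $x(\cdot)$ is a solution
for the input $u+w(T-\cdot)$, then $z(t)=P_t(x(T-t))$ satisfies
\begin{equation}\label{e:var}
\dot z=-w(t)\,g^u_t(z).
\end{equation}
This is the usual variation formula \cite{AgrachevSachkov04}. Put
$y=P_T(x(0))=z(T)$ and $y_w=x(T)=z(0)$. Iterating \eqref{e:var} gives
\begin{equation}\label{e:expansion}
y_w=y+\int_0^Tw(t)g^u_t\,dt
+\iint_{s<t}w(s)w(t)\,(g^u_s)'g^u_t\,ds\,dt+O(\|w\|_1^3),
\end{equation}
where all fields are evaluated at $y$.

For $u=0$ we write $g_t$ in place of $g^u_t$. These fields are defined, and
jointly analytic, for $y$ in a connected neighborhood $W$ of $\bar x$ and $t$
in an open interval $I\ni0$. We shrink $W$ and $I$ when necessary. The divided
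differences of $t\mapsto g_t(y)$ of order $j$ are close to
$(-1)^j\ad_f^jg(\bar x)/j!$. Hence \eqref{e:rank} implies the following at
every $y\in W$.
\begin{itemize}
\item[(H)] If $t_1,\dots,t_k\in I$ are distinct and $m_1+\dots+m_k\le n$, the
vectors $\partial_t^jg_{t_i}$, $0\le j<m_i$, are linearly independent.
\end{itemize}
Let $\Delta_s(y)=\spn(g_s,\dot g_s)$, and let $\cL_s(y)$ be the space of
matrices $L$ for which $L-\alpha\id$ maps $\R^n$ into $\Delta_s(y)$ for some
$\alpha\in\R$. If $n\ge4$, then $\Delta_s\cap\Delta_t=\{0\}$ for $s\ne t$.

Vectors in $\R^{n+1}$ are indexed from $0$, and
$\Pi(X)=(X_1,\dots,X_n)/X_0$. The map $\Pi$ takes segments in the half-space
$X_0>0$ onto segments. It takes the linear equation $\dot X=MX$ to
$\dot x=\widehat M(x)$, where
\[
\widehat M(x)=\Pi'(X)MX,\qquad X=(1,x).
\]
The fields $\widehat M$ are called \emph{projective}. They are exactly the
Riccati fields $a+Bx+\ell(x)x$ with $\ell$ a linear form, and $\widehat M=0$
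if and only if $M\in\R\id$. Differentiation yields
\begin{align}
\widehat M'(x)\zeta&=\Pi'(X)M(0,\zeta)-(MX)_0\,\zeta,\label{e:proj1}\\
\widehat M'\widehat N&=\widehat{MN}-(MX)_0\widehat N-(NX)_0\widehat M.
\label{e:proj2}
\end{align}
In particular, if $\widehat M$ and $\widehat N$ commute, then $MN-NM$ is a
scalar matrix of trace zero, so $M$ and $N$ commute.

\begin{lemma}\label{l:residue}
Let $n\ge4$, fix $y\in W$ and $s\in I$, and let $\pi$ be the projection onto
$\R^n/\Delta_s$. Let $L$ be a matrix with $\pi Lg_s=0$ and
$\pi Lg_t=\alpha(t)\,\pi g_t$ for $t\ne s$. Then $\alpha$ is analytic except
for at most a simple pole at $s$, and its residue $\kappa$ satisfies
$\pi L\dot g_s=\frac\kappa2\pi\ddot g_s$. If $\kappa=0$, then $L\in\cL_s$.
\end{lemma}

\begin{proof}
By (H), $\pi g_t$ is $(t-s)^2$ times a nowhere vanishing analytic function
whose value at $s$ is $\frac12\pi\ddot g_s$. This gives the first two claims.
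If $\kappa=0$, then $L$ leaves $\Delta_s$ invariant, and $\alpha(t)$ is an
eigenvalue of the map induced on the quotient. So $\alpha$ is constant. As the
$g_t$ span $\R^n$, we obtain $\pi(L-\alpha\id)=0$.
\end{proof}

\begin{lemma}\label{l:projective}
Let $n\ge4$, and let $h$ be a smooth vector field with
$h''(y)(g_s,\cdot)\in\cL_s(y)$ for all $y\in W$ and all $s$ in some open
subinterval of $I$. Then $h$ is projective.
\end{lemma}

\begin{proof}
Fix $y$, and let $\alpha_s$ be the scalar that belongs to $h''(g_s,\cdot)$. It
depends continuously on $s$. The vector
$h''(g_s,g_t)-\alpha_sg_t-\alpha_tg_s$ lies in $\Delta_s\cap\Delta_t$. So it
vanishes for $s\ne t$, and by continuity for $s=t$. Choose a basis
$g_{s_1},\dots,g_{s_n}$ and define a linear form by
$\ell_y(g_{s_i})=\alpha_{s_i}$. Then
$h''(y)(\xi,\zeta)=\ell_y(\xi)\zeta+\ell_y(\zeta)\xi$ for all $\xi$ and
$\zeta$.

It follows that $h'''(\eta,\xi,\zeta)\in\spn(\xi,\zeta)$. By symmetry, this
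vector vanishes whenever $\eta,\xi,\zeta$ are independent. Thus $h'''=0$, and
$\ell_y$ does not depend on $y$.
\end{proof}

\section{Two families of systems with convex reachable sets}
\label{s:families}

\begin{definition}
System \eqref{e:sys} is of \emph{rank-one type} if $f=\widehat A$ and
$g=\widehat{bc^T}$ near $\bar x$ for some matrix $A$ and some
$b,c\in\R^{n+1}$. In other words, it is the image under $\Pi$ of
\begin{equation}\label{e:rankone}
\dot X=(A+u\,bc^T)X.
\end{equation}
\end{definition}

Every system with projective $f$ and constant $g$ is of this type, and so is
every linear system. The next proof is Brockett's argument \cite{Brockett75},
followed by the map $\Pi$.

\begin{proposition}\label{p:rankone}
If \eqref{e:sys} is of rank-one type, then $\cR(T,\Omega,\cU)$ is convex for
all sufficiently small data in which $\Omega$ is convex and $\cU$ is a ball.
\end{proposition}

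\begin{proof}
Let $X^0$ and $X^1$ solve \eqref{e:rankone} with inputs $u_0,u_1\in\cU$ and
initial values in $\{1\}\times\Omega$. Since $g(\bar x)\ne0$, both solutions
stay in a ball around $(1,\bar x)$ on which $X_0>0$ and $c^TX\ne0$. For
$0\le\sigma\le1$, the curve $X=(1-\sigma)X^0+\sigma X^1$ solves
\eqref{e:rankone} with
\[
u=\frac{(1-\sigma)\,u_0\,c^TX^0+\sigma\,u_1\,c^TX^1}{c^TX}.
\]
This input lies pointwise between $u_0$ and $u_1$, so it belongs to $\cU$. As
$\sigma$ varies, $\Pi(X(T))$ traces the segment between the two terminal
states.
\end{proof}

The second family is built from the linear systems
\begin{equation}\label{e:linear}
\dot\xi_j=jq_0\,\xi_{j-1}+(p+jq_1)\,\xi_j-(n-1-j)q_2\,\xi_{j+1}
+a_j+\mu\,\delta_{j0}\,u,\qquad 0\le j<n,
\end{equation}
with real parameters and $\mu q_0\ne0$. Here $\delta_{j0}$ is Kronecker's
symbol. The case $p=q_1=q_2=0$ is a chain of integrators. Define $\theta$ and
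$m$ near $t=0$ by
\[
\dot\theta=q_0+q_1\theta+q_2\theta^2,\quad\theta(0)=0,\qquad
\dot m=\bigl(p-(n-1)q_2\theta\bigr)m,\quad m(0)=\mu.
\]
Differentiation shows that the impulse response of \eqref{e:linear} is
\begin{equation}\label{e:moment}
\gamma_t=m(t)\bigl(1,\theta(t),\dots,\theta(t)^{n-1}\bigr).
\end{equation}

Let $Z$ be a real matrix of order $n+1$ for which $\bar X=(1,\bar x)$ is a
cyclic vector. Let $D$ be its characteristic polynomial, and define
polynomials $D_j$ of degree $n-j$ by
$(D(\theta)-D(z))/(\theta-z)=\sum_{j=0}^n\theta^jD_j(z)$. Then $D_n=1$, and by
the theorem of Cayley and Hamilton,
\begin{equation}\label{e:resolvent}
\sum_{j=0}^n\theta^jD_j(Z)=D(\theta)\,(\theta-Z)^{-1}
\qquad\text{if }D(\theta)\ne0.
\end{equation}
Since $\bar X$ is cyclic, the map
\begin{equation}\label{e:F}
F(\xi)=\Pi\Bigl(\exp\Bigl(\sum_{j<n}\xi_jD_j(Z)\Bigr)\bar X\Bigr)
\end{equation}
is a diffeomorphism near $0$ with $F(0)=\bar x$. It takes the $j$th coordinate
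field to $\widehat{D_j(Z)}$.

\begin{definition}
System \eqref{e:sys} is of \emph{exponential type} if, near $\bar x$, it is
the image of a system \eqref{e:linear} under a map \eqref{e:F}.
\end{definition}

For a bounded real function $\phi$ that vanishes outside a compact set
$J\subseteq\R$, let
\[
E_\phi(z)=\exp\int\frac{\phi(\theta)}{\theta-z}\,d\theta,
\qquad z\in\mathbb{C}\setminus J.
\]
The following lemma is a variant of the classical exponential representation
of Nevanlinna functions; compare \cite{KreinNudelman77}.

\begin{lemma}\label{l:exp}
Let $\|\phi\|_\infty<1$ and $0\le\sigma\le1$. Then
$1-\sigma+\sigma E_\phi=E_{\phi_\sigma}$ for some $\phi_\sigma$ that lies
between $0$ and $\phi$ almost everywhere.
\end{lemma}

\begin{proof}
On the upper half-plane, the imaginary part of the exponent is the Poisson
integral of $\pi\phi$. So $E_\phi$ omits the half-line $(-\infty,0]$. The same
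holds for $E=1-\sigma+\sigma E_\phi$, and $\arg E$ lies between $0$ and
$\arg E_\phi$. By Fatou's theorem, a bounded harmonic function on the upper
half-plane has vertical limits almost everywhere and is the Poisson integral
of these limits. Let $\pi\phi_\sigma$ be the limits of $\arg E$. Then
$\phi_\sigma$ lies between $0$ and $\phi$. The holomorphic function
$\log E-\log E_{\phi_\sigma}$ is real on the upper half-plane and vanishes at
infinity, so it is zero.
\end{proof}

\begin{theorem}\label{th:exp}
Every system of exponential type has the convexity property.
\end{theorem}

\begin{proof}
Let the data be small, and let $u_0,u_1\in\cU$. Write the terminal state for
$u_0$ as $\Pi(Y)$, where $Y$ is the argument of $\Pi$ in \eqref{e:F}. Adding
$w(T-\cdot)$ to $u_0$ adds $\int_0^Tw(t)\gamma_t\,dt$ to $\xi(T)$.

Assume first that $w$ vanishes near the finitely many zeros of $D\circ\theta$
in $[0,T]$. The function $\theta$ is strictly monotone there, so we may define
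$\phi$ by
\[
\phi(\theta(t))=w(t)\,m(t)\,D(\theta(t))/|\dot\theta(t)|
\]
and by $\phi=0$ outside $\theta([0,T])$. The support of $\phi$ avoids the
spectrum of $Z$. Scalar matrices in the exponent of \eqref{e:F} have no
effect. Hence \eqref{e:moment} and \eqref{e:resolvent} show that the new
terminal state is $\Pi(E_\phi(Z)Y)$.

Suppose that $w(t)=(u_1-u_0)(T-t)$ is of this kind. For small data we have
$\|\phi\|_\infty<1$, and Lemma~\ref{l:exp} gives
\[
(1-\sigma)Y+\sigma E_\phi(Z)Y=E_{\phi_\sigma}(Z)Y.
\]
The function $\phi_\sigma$ corresponds to an input between $u_0$ and $u_1$,
which belongs to $\cU$. Both $Y$ and $E_\phi(Z)Y$ lie in the half-space
$X_0>0$. So the segment between the two terminal states is reachable.

For general $u_1$, replace $u_1$ by $u_0$ on shrinking neighborhoods of the
exceptional times, and use that the reachable set is closed.
\end{proof}

We record that both families satisfy
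\begin{equation}\label{e:both}
g_s'g_t\in\spn(g_s,g_t)\qquad\text{for small }s\ne t.
\end{equation}
For rank-one type, $g_t=\widehat{N_t}$ with $N_t=e^{tA}bc^Te^{-tA}$. Then
\eqref{e:both} follows from \eqref{e:proj2}, and the coefficient of $g_t$ does
not depend on $t$. For exponential type we may take
$N_t=m(t)D(\theta(t))(\theta(t)-Z)^{-1}$, extended by continuity. The
resolvent identity gives
\[
N_sN_t=\frac{m(s)D(\theta(s))\,N_t-m(t)D(\theta(t))\,N_s}{\theta(s)-\theta(t)}.
\]
Again \eqref{e:both} follows, but now the coefficient of $g_t$ has a pole at
$t=s$ unless $D(\theta(s))=0$. In particular, the two families are disjoint.

\section{Necessary conditions for convexity}\label{s:necessary}

We examine the reachable set at the two vertices that belong to the largest
and to the smallest input of a ball. Given $u$, $y$ and $\lambda\in\R^n$,
write
\[
\psi(t)=\ip{\lambda}{g^u_t(y)},\qquad
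k(s,t)=\ip{\lambda}{(g^u_s)'(y)\,g^u_t(y)}.
\]

\begin{proposition}\label{p:vertex}
Assume the convexity property, and let $T$, $|y-\bar x|$ and $\|u\|_\infty$ be
sufficiently small. Suppose that $\psi\ge0$ on $[0,T]$ and that $\psi(s)=0$
for some $s\in(0,T)$. Then $k(s,s)=0$. If also $\psi(T)=0$, then $k(s,T)=0$.
\end{proposition}

\begin{proof}
Fix a small $r>0$ and a sign. The inputs $u+w(T-\cdot)$ with $0\le\pm w\le r$
form a ball. Let $\cR_\pm$ be its reachable set from $P_T^{-1}(y)$, which is
convex and contains $y$.

All values of the fields in \eqref{e:var} are close to $g(\bar x)\ne0$, and
$w$ does not change sign. Therefore $\|w\|_1\le C|y_w-y|$. As $\psi\ge0$,
formula \eqref{e:expansion} gives
\[
\pm\ip{\lambda}{\tilde y-y}\ge-C|\tilde y-y|^2
\qquad\text{for all }\tilde y\in\cR_\pm.
\]
Apply this to $y+\sigma(\tilde y-y)\in\cR_\pm$ and let $\sigma\downarrow0$. It
follows that $\pm\ip{\lambda}{\tilde y-y}\ge0$ on $\cR_\pm$.

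Now let $w=\pm r$ on $[s,s+\delta]\cup[T-\beta\delta,T]$ and $w=0$ elsewhere.
Here $\beta\ge0$ is arbitrary if $\psi(T)=0$, and $\beta=0$ otherwise. Since
$\psi(s)=\dot\psi(s)=0$, the first interval contributes $O(\delta^3)$ to
$\int w\psi$. The terms of order $\delta^2$ in \eqref{e:expansion}, for the two
signs, yield
\[
r\,\bigl|k(s,s)+2\beta k(s,T)+\beta^2k(T,T)\bigr|\le\beta^2|\dot\psi(T)|.
\]
Take $\beta=0$ for the first claim. Then divide by $\beta$ and let
$\beta\downarrow0$ for the second.
\end{proof}

\begin{corollary}\label{c:necessary}
Assume the convexity property.
\begin{itemize}
\item[(i)] If $n\ge3$, then for all sufficiently small $T$, $|y-\bar x|$ and
$\|u\|_\infty$,
\begin{equation}\label{e:N0}
(g^u_s)'g^u_s\in\spn(g^u_s,\dot g^u_s)\quad\text{at $y$, for }0\le s\le T.
\end{equation}
\item[(ii)] If $n\ge4$, if $T$ and $|y-\bar x|$ are sufficiently small, and if
$0<s<T$, then
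\begin{equation}\label{e:N1}
(g^u_s)'g^u_T\in\spn(g^u_s,\dot g^u_s,g^u_T)\quad\text{at }y
\end{equation}
for all $u$ in a neighborhood of $0$ in $L^\infty$ that may depend on $y,s,T$.
\end{itemize}
\end{corollary}

\begin{proof}
In each case it suffices that Proposition~\ref{p:vertex} applies to a nonempty
open set of $\lambda$ in the orthogonal complement of the right hand side.

(i) By continuity we may assume $0<s<T$. The vectors $g^u_t$, $\dot g^u_t$ and
$\ddot g^u_t$ are uniformly close to three fixed independent vectors. So there
is such a set of $\lambda$ with $\ddot\psi>0$ on $[0,T]$, and then $\psi\ge0$.

(ii) Let first $u=0$. The space $\spn(g_s,\dot g_s,g_T)$ is close to
$\spn(g,\ad_fg,\ad_f^2g)(\bar x)$. By \eqref{e:rank}, its complement contains
some $\lambda$ for which the third derivative of $\psi$ is negative on
$[0,T]$. By the remainder formula of Hermite interpolation, $\psi(t)$ is at
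least a positive multiple of $(t-s)^2(T-t)$. Thus $\ddot\psi(s)>0$,
$\dot\psi(T)<0$, and $\psi$ is positive except at $s$ and $T$. Every function
that is close to $\psi$ in $W^{2,\infty}$, has a double zero at $s$ and
vanishes at $T$ is therefore nonnegative. This covers all small perturbations
of $u$, and of $\lambda$ within the complement.
\end{proof}

\section{Convexity of reachable sets}\label{s:main}

We call \eqref{e:sys} \emph{regular} if $g_s'(y)\in\cL_s(y)$ for all $y$ near
$\bar x$ and all small $s\ge0$. This notion separates the two families.

\begin{lemma}\label{l:regular}
Let $n\ge4$ and let \eqref{e:sys} be regular. Then $f$ is projective. If the
system with drift $f+u_0g$ is regular as well, for some small constant
$u_0\ne0$, then \eqref{e:sys} is of rank-one type.
\end{lemma}

\begin{proof}
Let $P_\tau$ be the flow of $f$. Differentiating
$g_{s+\tau}(P_\tau(y))=P_\tau'(y)g_s(y)$ in $y$ gives
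\[
(P_\tau')^{-1}\,g_{s+\tau}'(P_\tau(y))\,P_\tau'
=(P_\tau')^{-1}P_\tau''(g_s,\cdot)+g_s'(y).
\]
The matrix $P_\tau'(y)$ maps $\Delta_s(y)$ onto $\Delta_{s+\tau}(P_\tau(y))$,
so the left hand side lies in $\cL_s(y)$. Hence so does
$(P_\tau')^{-1}P_\tau''(g_s,\cdot)=\tau f''(g_s,\cdot)+o(\tau)$. Thus
$f''(g_s,\cdot)\in\cL_s$, and $f=\widehat A$ by Lemma~\ref{l:projective}.

Under the second hypothesis $f+u_0g$ is projective too, so $g=\widehat N$. By
\eqref{e:proj1} and \eqref{e:proj2}, the relation $g'(x)\in\cL_0(x)$ says that
for some $\nu\in\R$, the image of $N-\nu\id$ lies in
\[
S(X)=\spn\bigl(X,\ NX,\ (AN-NA)X\bigr),\qquad X=(1,x).
\]
The number $\nu$ is an eigenvalue of $N$ and is continuous in $x$. So it is
constant, and we may assume $\nu=0$. The image $V$ of $N$ then lies in $S(X)$
for all $X$ in an open cone. Taking $X\notin V$ shows that $\dim V\le2$.

Suppose $\dim V=2$. Since $\dim(V+AV)\le4<n+1$, we may restrict $X$ to a
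nonempty open set disjoint from $V+AV$. There $S(X)=V+\R X$, so $ANX$ lies in
$(V+\R X)\cap(V+AV)=V$. Consequently $AV\subseteq V$. All iterated commutators
of $N$ with $A$ then have their images in $V$, which contradicts
\eqref{e:rank}. Hence $N$ has rank one.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let $n\ge4$, and let $f$ and $g$ be analytic and satisfy \eqref{e:rank}. Then
\eqref{e:sys} has the convexity property at $\bar x$ if and only if it is of
rank-one type or of exponential type.
\end{theorem}

\begin{proof}
Sufficiency is contained in Proposition~\ref{p:rankone} and
Theorem~\ref{th:exp}. Conversely, assume the convexity property. For small
constants $u_0$, the system with drift $f+u_0g$ satisfies the same hypotheses.
If all these systems are regular, Lemma~\ref{l:regular} applies. Otherwise we
may assume that \eqref{e:sys} itself is not regular, because adding a multiple
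of $g$ to the drift only changes $a_0$ in \eqref{e:linear}. We show that the
system is of exponential type.

Take $u=0$ in \eqref{e:N0} and \eqref{e:N1}. Both relations express a linear
dependence of analytic functions, so they extend to all of $W$ and $I$. By
(H), Lemma~\ref{l:residue} applies to $L=g_s'(y)$. Thus
\begin{equation}\label{e:alpha}
g_s'g_t\equiv\alpha_{st}\,g_t\pmod{\Delta_s}\qquad(s\ne t),
\end{equation}
where $\alpha_{st}(y)$ has a residue $\kappa_s(y)$ at $t=s$ that is analytic
in $(y,s)$. As the system is not regular, $\kappa$ does not vanish
identically.

\medskip\noindent
1.) \emph{The fields $g_t$ commute.}
Choose $y$ and $s>0$ with $\kappa_s(y)\ne0$, and let $\pi$ be as in
Lemma~\ref{l:residue}. If $t>s$ is close to $s$, then
$\partial_t\alpha_{st}\ne0$, and $|\alpha_{st}|$ is so large that
\[
\Lambda=\pi\,(g_s'-\alpha_{st}\id)\colon\R^n\to\R^n/\Delta_s
\]
is onto. The space $\Lambda^{-1}(\R\,\pi g_t)$ then has dimension three. We
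have $\Lambda g_s=\Lambda g_t=0$, and differentiating \eqref{e:alpha} in $t$
gives $\Lambda\dot g_t=(\partial_t\alpha_{st})\pi g_t$. Hence
\begin{equation}\label{e:three}
\Lambda^{-1}(\R\,\pi g_t)=\spn(g_s,g_t,\dot g_t).
\end{equation}

Put $T=t$, let $J\subseteq(s,t)$ be a compact interval, and let $u(T-\cdot)$ be
$\tau$ times its indicator function. Then $g^u_s=g_s$ and
$\dot g^u_s=\dot g_s$. By \eqref{e:var}, $g^u_t$ is the image of $g_t$ under a
diffeomorphism $\id+\tau\int_Jg_v\,dv+O(\tau^2)$, so
\[
g^u_t=g_t-\tau\int_J[g_v,g_t]\,dv+O(\tau^2).
\]
By \eqref{e:N1}, $\Lambda g^u_t$ is a multiple of $\pi g^u_t$ for small
$\tau$, and it vanishes at $\tau=0$. Its derivative at $\tau=0$ is therefore a
multiple of $\pi g_t$. As $J$ is arbitrary, \eqref{e:three} gives
\[
[g_v,g_t]\in\spn(g_s,g_t,\dot g_t)\qquad\text{for }s<v<t.
\]
This has been shown on a nonempty open set of $(y,s,v,t)$. By analyticity and
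(H), it holds on $W\times I^3$ whenever $s\ne t$. Using two different values
of $s$, we get $[g_v,g_t]\in\Delta_t$. By antisymmetry,
$[g_v,g_t]\in\Delta_v\cap\Delta_t=\{0\}$ for $v\ne t$.

\medskip\noindent
2.) \emph{The fields $g_t$ are projective.}
By step 1, $g_s'g_t=g_t'g_s$. Together with \eqref{e:alpha} and
$\Delta_s\cap\Delta_t=\{0\}$, this yields
\begin{equation}\label{e:product}
g_s'g_t=\alpha_{st}\,g_t+\alpha_{ts}\,g_s.
\end{equation}
Let $\nabla_v$ denote differentiation in $y$ along the field $g_v$. These
operators commute. The left hand side of \eqref{e:product} is
$\nabla_t\nabla_s y$, so $\nabla_v(g_s'g_t)=\nabla_t(g_s'g_v)$. For distinct
$s,t,v$, expand both sides by \eqref{e:product} and compare the coefficients
of $g_t$. The result is
\[
\nabla_v\alpha_{st}+\alpha_{st}\alpha_{vt}
=\alpha_{sv}\alpha_{vt}+\alpha_{vs}\alpha_{st}.
\]
The product $(\alpha_{vs}-\alpha_{vt})\alpha_{st}$ stays bounded as $t\to s$,
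and hence so does $\nabla_v\alpha_{st}$. In particular $\nabla_v\kappa_s=0$,
so $\kappa_s$ does not depend on $y$. Moreover,
\[
g_v''(g_s,g_t)=\nabla_v(g_s'g_t)-g_v'\,(g_s'g_t)
=(\nabla_v\alpha_{st})\,g_t+(\nabla_v\alpha_{ts})\,g_s.
\]
Thus Lemma~\ref{l:residue} applies to $L=g_v''(g_s,\cdot)$, with residue zero,
for all $s\ne v$. By Lemma~\ref{l:projective}, $g_v=\widehat{N_v}$ for some
matrix $N_v$.

\medskip\noindent
3.) \emph{The matrices $N_t$ are resolvents of a single matrix.}
The $N_t$ commute, and the vectors $\bar X$ and $N_t\bar X$ span $\R^{n+1}$.
So a matrix that commutes with all $N_t$ and has $\bar X$ as an eigenvector is
scalar. Set $\theta_{st}=\alpha_{st}(\bar x)+(N_s\bar X)_0$. By
\eqref{e:proj2} and \eqref{e:product}, the matrix
$N_sN_t-\theta_{st}N_t-\theta_{ts}N_s$ is of that kind. Therefore
\begin{equation}\label{e:factor}
(N_s-\theta_{st}\id)(N_t-\theta_{ts}\id)\in\R\id.
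\end{equation}
Fix $s\ne0$ with $\kappa_s\ne0$, and put
\[
Z=N_s-\theta_{s0}\id,\qquad\theta(t)=\theta_{st}-\theta_{s0}.
\]
The function $\theta$ is meromorphic with a pole at $s$. Near $0$ it is
analytic and not constant, and $\theta(0)=0$. So $\theta(t)$ is not an
eigenvalue of $Z$ for small $t\ne0$. For such $t$, \eqref{e:factor} and
\eqref{e:resolvent} give
\[
N_t\equiv m(t)\sum_{j<n}\theta(t)^jD_j(Z)\pmod{\R\id}
\]
with some number $m(t)$. The corresponding vectors $g_t(\bar x)$ span $\R^n$,
so $\bar X$ is cyclic for $Z$. In the coordinates $\xi$ defined by
\eqref{e:F}, the field $g_t$ is the constant vector
$\gamma_t=m(t)(1,\theta(t),\dots,\theta(t)^{n-1})$. By continuity this is also
true for $t=0$. The function $m$ is the first component of $\gamma$, so it is
analytic, and $m(0)\ne0$.

\medskip\noindent
4.) \emph{The drift.}
In the coordinates $\xi$, the identity $\dot g_t=-[f,g_t]$ reads
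$f'(\xi)\gamma_t=\dot\gamma_t$. As the $\gamma_t$ span $\R^n$, the matrix $f'$
is constant. Its rows are the coefficient vectors of polynomials $p_j$ of
degree at most $n-1$ with $\frac{d}{dt}(m\theta^j)=m\,p_j(\theta)$. With
$q=p_1-\theta p_0$ we get $\dot\theta=q(\theta)$ and the polynomial identities
\[
p_j=\theta^{j-1}(\theta p_0+jq),\qquad 1\le j<n.
\]
So $\theta p_0+(n-1)q$ has degree at most one, and $\theta p_0+(n-2)q$ has
degree at most two. It follows that $q=q_0+q_1\theta+q_2\theta^2$ and
$p_0=p-(n-1)q_2\theta$. Here $q_0\ne0$, because $\theta$ is not constant. This
is \eqref{e:linear}, with $\mu=m(0)$.
\end{proof}

Two ingredients of this proof are classical. The passage from commuting fields
$g_t$ to a linear system goes back to Krener \cite{Krener73}. The description
of a commutative projective action with an open orbit by a commutative matrix
algebra appears, for instance, in \cite{HassettTschinkel99}. Note also that
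convexity has been used only for balls whose centers are step functions with
at most two jumps.

We turn to balls of initial states. Here constant bounds on the input are
enough to force the normal form. For a compact interval $U$, let $\cU_U$ be
the set of inputs with values in $U$.

\begin{theorem}\label{th:balls}
Let $n\ge4$ and assume \eqref{e:rank}.
\begin{itemize}
\item[(i)] If $\cR(T,\Omega,\cU_{[-r,r]})$ is convex for all sufficiently small
data in which $\Omega$ is a ball, then $f(x)=a+Bx+\ell(x)x$ near $\bar x$,
with $\ell$ a linear form. The converse holds if $g$ is constant.
\item[(ii)] The set $\cR(T,\Omega,\cU_U)$ is convex for all sufficiently small
data in which $\Omega$ is a ball and $U$ is an interval if and only if
\eqref{e:sys} is of rank-one type.
\end{itemize}
\end{theorem}

\begin{proof}
By Proposition~\ref{p:rankone} and Lemma~\ref{l:regular}, it suffices to show
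that the hypothesis of (i) implies regularity. For (ii), one applies this to
the drifts $f$ and $f+u_0g$.

Fix $y$ near $\bar x$, a small $T>0$, and $\lambda\perp\Delta_T(y)$ with
$\ip{\lambda}{\ddot g_t(y)}>0$ on $[0,T]$. Such $\lambda$ form a nonempty open
subset of $\Delta_T(y)^\perp$. Fix a sign, and let $u=\pm r$ be constant.
Choose $\lambda_r$ orthogonal to $g^u_T(y)$ and $\dot g^u_T(y)$ such that
$\lambda_r\to\lambda$ as $r\to0$. For small $r$, the function
$\psi(t)=\ip{\lambda_r}{g^u_t(y)}$ satisfies $\psi(t)\ge(T-t)^2/C$. Let
$\Omega$ be the ball of a small fixed radius that has $P_T^{-1}(y)$ on its
boundary, with outer normal $\pm(P_T')^T\lambda_r$ there. We claim that for
small $r$,
\begin{equation}\label{e:exterior}
\pm\ip{\lambda_r}{\tilde y-y}\le C|\tilde y-y|^2
\qquad\text{for all }\tilde y\in\cR(T,\Omega,\cU_{[-r,r]}).
\end{equation}

The claim is invariant under smooth changes of coordinates, with $\lambda_r$
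transformed as a covector. To prove it we may thus assume that $g$ is
constant. The small ball $\Omega$ remains convex under this change
\cite{Polyak01,Reissig07}. Let $e(t)$ be the difference, at time $T-t$,
between a solution ending in $\tilde y$, with input $u+w(T-\cdot)$, and the
solution ending in $y$, with input $u$. Then $0\le\mp w\le2r$. Pairing $e$
with the adjoint solution gives
\[
\pm\ip{\lambda_r}{\tilde y-y}\le-\int_0^T\psi|w|\,dt+C\int_0^T|e|^2dt,
\]
since the contribution of the initial states is nonpositive. Gronwall's
inequality yields $|e(t)|\le C|\tilde y-y|+C\int_0^t|w|$. By Hardy's
inequality,
\[
\int_0^T\Bigl(\int_0^t|w|\Bigr)^2dt\le4\int_0^T(T-t)^2w^2\,dt
\le Cr\int_0^T\psi|w|\,dt.
\]
This proves \eqref{e:exterior}.

Return to the original coordinates. As in Proposition~\ref{p:vertex},
convexity improves \eqref{e:exterior} to
$\pm\ip{\lambda_r}{\tilde y-y}\le0$. Let $\zeta\perp\lambda_r$. The
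hypersurface $P_T(\partial\Omega)$ contains points
$y+\delta\zeta+O(\delta^2|\zeta|^2)$, with a constant independent of $r$. Apply
\eqref{e:expansion} at these points, with $w=\mp r$ on $[T-\delta/r,T]$ and
$w=0$ elsewhere. The terms of order $\delta^2$ give
\[
\pm\tfrac12\ip{\lambda_r}{(g^u_T)'g^u_T}-\ip{\lambda_r}{(g^u_T)'\zeta}
\le C|\zeta|^2.
\]
Let $r\to0$ and add the inequalities for the two signs. We obtain
$\ip{\lambda}{g_T'\zeta}\ge-C|\zeta|^2$ for all $\zeta\perp\lambda$, and hence
$\ip{\lambda}{g_T'\zeta}=0$ for these $\zeta$.

So an open subset of $\Delta_T^\perp$ consists of eigenvectors of the
transpose of $g_T'$. That transpose is therefore scalar on $\Delta_T^\perp$,
which means $g_T'\in\cL_T$. The case $T=0$ follows by continuity.
\end{proof}

In lower dimensions, convexity is less restrictive.

\begin{theorem}\label{th:low}
Assume \eqref{e:rank}. If $n=2$, then \eqref{e:sys} has the convexity
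property. If $n=3$, it has the convexity property if and only if \eqref{e:N0}
holds for all sufficiently small $T$, $|y-\bar x|$ and $\|u\|_\infty$.
\end{theorem}

\begin{proof}
Necessity is Corollary~\ref{c:necessary}(i). For sufficiency, let the data be
small, let $\cU$ have radius $r>0$, and let $\cR$ be the reachable set. By
\eqref{e:rank}, for each $u\in\cU$ and each unit vector $\lambda$ there is
$j<n$ such that $\psi^{(j)}$ has constant sign and modulus at least $1/C$ on
$[0,T]$. In particular $\psi\ne0$. So the linear term in \eqref{e:expansion}
is onto, and $\cR$ has nonempty interior. A closed set with nonempty interior
is convex if it has a supporting hyperplane at each boundary point
\cite{Valentine64}.

Let $y\in\partial\cR$ be reached by $u$. The maximum principle provides a unit
vector $\lambda$ with $\psi w\le0$ whenever $u+w(T-\cdot)\in\cU$. Put
$M=\|w\|_1$ and $S=\int|\psi w|$. Then $\ip{\lambda}{y_w-y}=-S+Q$, where $Q$
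collects the higher order terms of \eqref{e:expansion}. It suffices to show
$|Q|\le CrS$. We shall use that
\begin{equation}\label{e:level}
M\le2r\,\operatorname{meas}\{|\psi|\le\sigma\}+S/\sigma
\qquad\text{for all }\sigma>0.
\end{equation}
If $j\le1$, the measure is at most $C\sigma$. Optimizing in $\sigma$ gives
$M^2\le CrS$, and we are done because $|Q|\le CM^2$. This settles $n=2$.

Let $j=2$. Then the measure is at most $C\sqrt\sigma$. Let $\delta$ be the
minimum of $|\psi|^{1/2}+|\dot\psi|$, attained at $t_0$. The measure is also at
most $C\sigma/\delta$. For $\sigma\ge\delta^2/4$ this follows from the first
bound. For smaller $\sigma$ it holds because $|\dot\psi|\ge\delta/2$ on the
sublevel set and $\psi$ has at most two monotone pieces. Now \eqref{e:level}
gives
\[
M^3\le Cr^2S,\qquad\delta M^2\le CrS.
\]
The kernel $k$ is Lipschitz continuous, and $|k(t_0,t_0)|\le C\delta$ by
\eqref{e:N0}. Hence
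\[
|Q|\le C\Bigl(\delta M^2+M\int|t-t_0|\,|w(t)|\,dt+M^3\Bigr).
\]
By Taylor's formula, $|t-t_0|^2\le C|\psi(t)|$ once $|t-t_0|$ exceeds a fixed
multiple of $\delta$. Therefore
$M|t-t_0|\le C\delta M+Cr|\psi(t)|+M^2/r$ for all $t$. Integrating against
$|w|$ yields $|Q|\le CrS$.
\end{proof}

For $n=2$ this is closely related to the result in \cite{ColomboNguyen13}. The
next example shows that the hypothesis $n\ge4$ in Theorem~\ref{th:main} cannot
be weakened.

\begin{example}
On the three-dimensional space of symmetric $2\times2$ matrices, consider the
linear system $\dot\Xi=K\Xi+\Xi K^T+u\,e_1e_1^T$ with $K=e_2e_1^T$. Its
impulse response is $\gamma_t=v_tv_t^T$, where $v_t=(1,t)$. Pass to the
coordinates $x=\Phi(\Xi)=\Xi^{-1}$ near the identity matrix. Then
$g^u_t=\Phi_*\gamma_t$ for every $u$, and $g_s'g_t$ corresponds to
\[
\Phi'(\Xi)^{-1}\Phi''(\Xi)(\gamma_s,\gamma_t)
=-(v_s^T\Xi^{-1}v_t)\,(v_sv_t^T+v_tv_s^T).
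\]
For $s=t$ this is a multiple of $\gamma_s$, so the system has the convexity
property by Theorem~\ref{th:low}. For $s\ne t$ it violates \eqref{e:both}, so
the system belongs to neither family.
\end{example}

\section{Application}\label{s:application}

We first consider the damped pendulum studied in \cite{Reissig07}, now mounted
on a cart whose acceleration is the input:
\begin{align}
\dot x_1&=x_2,&\dot x_2&=-\omega^2\sin x_1-2\beta x_2-u\,\omega^2\cos x_1,
\label{e:pendulum}\\
\dot x_3&=x_4,&\dot x_4&=u.\label{e:cart}
\end{align}
Here $\omega>0$ and $\beta\ge0$.

\begin{theorem}
The planar system \eqref{e:pendulum} has the convexity property at every point
with $\cos x_1\ne0$. The full system \eqref{e:pendulum}, \eqref{e:cart} does
not have it at any point, in any analytic coordinates.
\end{theorem}

\begin{proof}
For the full system,
\begin{align*}
g&=(0,\,-\omega^2\cos x_1,\,0,\,1),\\
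[f,g]&=(\omega^2\cos x_1,\ \omega^2x_2\sin x_1-2\beta\omega^2\cos x_1,\,-1,\,0),\\
[g,[f,g]]&=(0,\,-\omega^4\sin2x_1,\,0,\,0).
\end{align*}
The first two components show that \eqref{e:pendulum} satisfies \eqref{e:rank}
where $\cos x_1\ne0$, so Theorem~\ref{th:low} applies.

The linearization of the full system at the origin consists of two
controllable systems with disjoint spectra. So \eqref{e:rank} holds there, and
by analyticity on an open dense set. Suppose the convexity property holds at
some point in some coordinates. Then it holds on an open set, and hence at a
point where \eqref{e:rank} holds and $\sin2x_1\ne0$. By Theorem~\ref{th:main}
and \eqref{e:both}, $[g,g_t]\in\spn(g,g_t)$ at that point. Dividing by $t$ and
letting $t\to0$ gives $[g,[f,g]]\in\spn(g,[f,g])$. This relation does not
depend on coordinates, and it contradicts the formulas above.
\end{proof}

We next exhibit two simple members of the second family. The first one is
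bilinear, and its reachable sets are convex for all times.

\begin{theorem}
The system
\[
\dot x_1=u,\qquad\dot x_k=(k-1+u)\,x_{k-1}\quad(2\le k\le n)
\]
has a convex reachable set $\cR(T,\{x\},\cU)$ for every $T>0$, every
$x\in\R^n$, and every ball $\cU$ of radius less than $1/2$. For $n\ge4$ it is
of exponential type at the origin.
\end{theorem}

\begin{proof}
Put $G_t(z)=1+\sum_kx_k(t)z^{-k}$, and compute modulo $z^{-n-1}$. The system
reads $\partial_tG=-\partial_zG+uG/z$, and so
\[
G_T(z)=G_0(z-T)\exp\int_0^T\frac{u(T-t)}{z-t}\,dt.
\]
Passing from $u_0\in\cU$ to $u_1\in\cU$ multiplies $G_T$ by $E_\phi$, where
$\phi(t)=(u_0-u_1)(T-t)$. Convexity follows from Lemma~\ref{l:exp}. The input
field is $\widehat N$ with $N$ a nilpotent matrix of rank $n$, so the system
is not of rank-one type. The last claim now follows from
Theorem~\ref{th:main}.
\end{proof}

The formula for $G_T$ is Markov's exponential transform of the input
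\cite{KreinNudelman77}.

For the second example, let $Z$ be multiplication by $z$ on polynomials modulo
$z^{n+1}$, and let $\bar x=0$. Then \eqref{e:F} becomes the polynomial change
of coordinates
\[
1+x_1z+\dots+x_nz^n\equiv\exp(\xi_{n-1}z+\dots+\xi_0z^n)\pmod{z^{n+1}},
\]
which has a polynomial inverse. The variable $\xi_0$ enters only $x_n$, and it
does so additively. The chain $\dot\xi_0=u$, $\dot\xi_j=j\xi_{j-1}$ is thus
transformed into a system $\dot x=f(x)+u\,e_n$ with polynomial $f$. This
system has the convexity property. Its drift is not projective, because the
two families are disjoint. So balls of initial states cannot be replaced by
points in Theorem~\ref{th:balls}, even for additive inputs.

\section{Conclusions}

For analytic single-input systems that satisfy the rank condition, we have
characterized in every dimension when small balls of $L^\infty$ have convex
reachable sets. In dimension at least four, these systems form two explicit
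families with finitely many parameters. Only the first family keeps its
convexity when the initial state is uncertain. For all other systems in these
dimensions, shrinking the time step and the uncertainties cannot guarantee
convexity, in contrast to the case without inputs.

Three questions remain open. In dimension three we have a criterion but no
list of normal forms. We do not know whether constant bounds on the input
would suffice in Theorem~\ref{th:main}, as they do in
Theorem~\ref{th:balls}. Finally, systems with several inputs have not been
treated.

\end{document}
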